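# A Short Proof of the Robustness Bound for Median-of-Means Fourier Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Ren, Nguyen, Nguyen, Ghosh and Ho justify median-of-means Fourier attention by a sup-norm error bound for its density estimator in the presence of outliers. The known argument combines a count of bad blocks with a uniform concentration theorem from empirical process theory. We obtain the same error bound, with the same probability, by an elementary argument. We first trap the median between ordinary kernel estimators. We then control those estimators by integrating one exponential moment over the query and applying Markov's inequality. No covering numbers, symmetrization, chaining or quoted concentration inequalities are needed. The printed theorem omits a normalization and three standard conditions. We restore them and show that it is false if any one is left out.

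## 1 Introduction

Self-attention can be read as kernel regression, with a kernel density estimator (KDE) of the keys in its denominator. Han et al. [1] make it resistant to contaminated keys by the median-of-means (MoM) principle. Their main theorem [1, Theorem 1] concerns the Fourier kernel of [2]. It bounds the sup-norm distance between the median of the blockwise KDEs and the density of the clean keys.

The difficulty is uniformity. The supremum runs over all of $\mathbb R^D$, the density has no prescribed decay, and the kernel may oscillate and change sign. Our main observation is that the variance of a KDE is both bounded and *integrable* as a function of the query. Hence, if $Z(q)$ is the rescaled fluctuation at the query $q$, the integral of $e^{Z(q)}-1-Z(q)$ over the whole space has an easily bounded mean. A large error at one query would persist on a small cube and make this integral too large.

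**Related Work on Median-of-Means Density Estimation:** The closest earlier result is due to Humbert et al. [3, Proposition 1], for radial kernels. They count bad blocks with Hoeffding's inequality. For a single block they quote a uniform KDE bound [4, 5], which rests on Talagrand's inequality and entropy estimates for VC-type classes. The argument in [1] makes the same reduction. For the single-block bound it proposes Bernstein's inequality with bracketing entropy, but that proof is left unfinished. Lovas and Tukora [6] extend the block-counting argument to mixing sequences. We prove the uniform bound from first principles and replace Hoeffding's inequality by a union bound.

**Other Approaches to Uniform Bounds:** A finite net and Bernstein's inequality suffice on a bounded set of queries, but leave the rest of the space untreated. Portier [7] recently avoided both Talagrand's inequality and chaining by using symmetrization and shatter coefficients. His KDE theorem is one-dimensional, concerns nonnegative kernels with finitely many monotone pieces, and carries the logarithm of the sample size.

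Our tools have classical origins. Bounding a supremum by an integrated exponential moment is the method of Salem and Zygmund [8] for random trigonometric polynomials. The moment computation is the one behind Bennett's inequality [9]. Controlling the averages of all subsets of a given size is familiar in robust estimation [10]. The majorant used for discontinuous kernels is the usual bracketing device, and the bias estimate is standard [11]. Our contribution is to combine these so that the unbounded domain needs no separate treatment.

## 2 Fourier Attention from a Density Estimation Perspective

Let $X_1,\dots,X_N$ be i.i.d. with density $p$ on $\mathbb R^D$, where $M:=\|p\|_\infty<\infty$. The keys satisfy $k_i=X_i$ outside a set $\mathcal O\subset[N]$ of fixed size. The set $\mathcal O$ and the outlying keys are otherwise arbitrary. Independently of the $X_i$, split $[N]$ into disjoint blocks $I_1,\dots,I_B$ of size $N/B$.

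Let $\phi$ be a Borel function and put $g(z)=\phi(\sin(z)/z)$. The moment assumptions of [1] are
$$
\int g(z)z^j\,dz=0\quad(1\le j\le m),\qquad \int|g(z)|\,|z|^{m+1}\,dz<\infty. \tag{1}
$$
As in Lemma 2 of [1] and its proof, $\phi$ is bounded on $[-1,1]$ and $A:=\int g\neq0$. Then $K(x)=A^{-D}\prod_{j=1}^D g(x_j)$ is bounded and integrable, with $\int K=1$. Define
$$
\hat p_{R,I}(q)=\frac{R^D}{|I|}\sum_{i\in I}K(R(q-k_i)),\qquad
\hat p_R(q)=\operatorname{median}\{\hat p_{R,I_1}(q),\dots,\hat p_{R,I_B}(q)\}.
$$
For even $B$, any value between the two middle ones may serve as the median. The factor $R^D/A^D$ is missing from the definition in [1], but appears in its proof and in [2].

For integrable $F$, a change of variables gives
$$
R^D\,\mathbb E\,F(R(q-X_1))=\int F(x)\,p(q-x/R)\,dx. \tag{2}
$$
If $F\ge0$, this function of $q$ is at most $M\int F$ and has integral $\int F$. For $F=K$ we denote it by $p_R(q)$.

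**Conditions Left Implicit in [1].** We use the following three conditions.

- **(A1) Smoothness.** The density $p$ is $C^m$, and its partial derivatives of order $m$ are Lipschitz.
- **(A2) Sample size.** $N\ge BR^D\max\{\log R,\log(2/\delta)\}$, where $\delta$ is the parameter in Theorem 1.
- **(A3) Kernel regularity.** There are $L,\alpha>0$ such that, for each $h\in(0,1]$, some Borel function $w_h:\mathbb R^D\to[0,L]$ with $\int w_h\le Lh^\alpha$ satisfies
$$
|K(x+u)-K(x)|\le Lh^\alpha+w_h(x)\qquad(x\in\mathbb R^D,\ u\in[-h,h]^D).
$$

Each has a counterpart among the hypotheses of [3], and none can be deleted (Appendix B). Condition (A3) holds with $w_h=0$ for every Hölder $\phi$, including the powers used in [2]. The term $w_h$ also admits every $g$ of bounded variation (Appendix A).

Throughout, $C$ denotes a constant depending only on $D$, $m$, $\phi$, $M$ and the Lipschitz constants in (A1). It is universal in the sense that it does not depend on $N$, $B$, $R$, $\delta$ or the outliers. Each high-probability bound holds on an explicit measurable event, so the suprema need not be measurable.

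## 3 Robustness of the Median-of-Means Fourier Estimator

**Theorem 1.** *Let $R\ge e$, $0<\delta\le 1/2$ and $B>(2+\delta)|\mathcal O|$, and put $\Delta=\frac1{2+\delta}-\frac{|\mathcal O|}B$. Under (1) and (A1)–(A3), with probability at least $1-\exp(-2\Delta^2B)$,*
$$
\|\hat p_R-p\|_\infty\le C\left(\frac1{R^{m+1}}+\sqrt{\frac{BR^D\log R\,\log(2/\delta)}{N}}\right). \tag{3}
$$

*Remark 1.* The proof gives more. With $r=\lceil B/2\rceil-|\mathcal O|$, the failure probability is at most $e^{-r}$, and the product of logarithms in (3) can be replaced by $\max\{r^{-1}\log R,\log(2/\delta)\}$. For $|\mathcal O|\le B/4$ and $\delta=1/2$, the factor $B\log R$ thus improves to $B+\log R$.

### 3.1 Replacing the Median by Pooled Averages

*Proof of Theorem 1.* We begin with the bias. By (A1) and Taylor's formula, $p(q-x/R)-p(q)$ is a linear combination of monomials in $x$ of degrees $1,\dots,m$, plus a remainder bounded by $C\|x\|^{m+1}R^{-(m+1)}$. In each monomial some coordinate has exponent between $1$ and $m$, so its integral against $K$ vanishes by (1). Since (1) also gives $\int|K(x)|\,\|x\|^{m+1}dx<\infty$,
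$$
\|p_R-p\|_\infty\le CR^{-(m+1)}. \tag{4}
$$

Now condition on the partition and set
$$
r=\lceil B/2\rceil-|\mathcal O|\ \ge\ B\Big(\Delta+\frac{\delta}{4+2\delta}\Big)\ \ge\ B\Big(\Delta+\frac\delta5\Big)>0. \tag{5}
$$
For each set $J$ of $r$ blocks, let $f_J$ be the ordinary KDE, with the same $K$ and $R$, built from the $rN/B$ variables $X_i$ indexed by those blocks.

At any $q$, at least $\lceil B/2\rceil$ block estimates are at least $\hat p_R(q)$, and at least $r$ of these blocks contain no outlier. Averaging over $r$ such blocks gives $\hat p_R(q)\le f_J(q)$ for some $J$. The same argument applies from below, so
$$
\|\hat p_R-p_R\|_\infty\le\max_{|J|=r}\|f_J-p_R\|_\infty. \tag{6}
$$
The right side involves neither medians nor outliers. We bound it with the following lemma, proved in Section 3.2.

**Lemma 1.** *Assume (A3), and let $f(q)=\frac{R^D}{n}\sum_{i=1}^nK(R(q-X_i))$. Let $R\ge e$, $t\ge\log R$ and $\eta=\sqrt{tR^D/n}$. With probability at least $1-e^{-4t}$,*
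$$
\|f-p_R\|_\infty\le C\big(R^{-(m+1)}+\eta+\eta^2\big).
$$

Apply the lemma to each $f_J$, with $n=rN/B$ and $t=\max\{\log R,\ r\log(2/\delta)\}$. Then
$$
\eta^2=\frac{BR^D}{N}\max\Big\{\frac{\log R}{r},\ \log\frac2\delta\Big\}.
$$
By (A2), $\eta^2\le\eta$. Since $\log R$ and $\log(2/\delta)$ are both at least $1$, $\eta$ is at most the square root in (3). Thus (4) and (6) give (3), unless the bound of the lemma fails for some $J$. By (5) and $\Delta\le1/2$, this has probability at most
$$
\binom Br e^{-4t}\le\Big(\frac{eB}{r}\Big)^r\Big(\frac\delta2\Big)^{4r}\le\Big(\frac{5e\delta^3}{16}\Big)^r\le e^{-r}\le e^{-\Delta B}\le e^{-2\Delta^2B}.\qquad\blacksquare
$$

### 3.2 Uniform Concentration via Integration over Queries

*Proof of Lemma 1.* Define $h\in(0,1]$ by $h^\alpha=R^{-(D+m+1)}$. Fix a sign $s\in\{-1,1\}$ and put $G=sK+w_h$. For Hölder $\phi$ this is just $\pm K$. By (A3), there is a constant $H$, independent of $h$, with $|G|\le H$ and $\int G^2\le H$. Let $\lambda=\min\{1,\eta\}$ and
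$$
Y_i(q)=G(R(q-X_i)),\qquad Z(q)=\lambda\sum_{i=1}^n\big(Y_i(q)-\mathbb EY_i(q)\big),\qquad \psi(z)=e^z-1-z\ge0.
$$

**Step 1: the integral of $\psi(Z)$ is small.** For $|z|\le2H$ we have $e^z\le1+z+e^{2H}z^2$. Independence and $n\lambda^2\le tR^D$ therefore give
$$
\mathbb Ee^{Z(q)}\le\big(1+e^{2H}\lambda^2\,\mathbb EY_1(q)^2\big)^n\le e^{v(q)},\qquad v(q):=e^{2H}\,t\,R^D\,\mathbb EY_1(q)^2 .
$$
By (2) with $F=G^2$, both $\sup v$ and $\int v$ are at most $at$, where $a=e^{2H}H\max\{1,M\}$. Since $\mathbb EZ(q)=0$, Tonelli's theorem yields
$$
\mathbb E\int\psi(Z(q))\,dq\le\int(e^{v}-1)\le\int ve^{v}\le at\,e^{at}\le e^{2at}.
$$
By Markov's inequality, with probability at least $1-e^{-5t}$,
$$
\int_{\mathbb R^D}\psi(Z(q))\,dq\le e^{(2a+5)t}. \tag{7}
$$

**Step 2: every query is close to a good query.** Fix a sample satisfying (7) and any $q\in\mathbb R^D$. The cube $q+[0,h/R]^D$ has volume $R^{-c}\ge e^{-ct}$, where $c=D+D(D+m+1)/\alpha$. It therefore contains a point $q'$ with $\psi(Z(q'))\le e^{(2a+5+c)t}$. Since $e^z\le2\psi(z)+2$ and $t\ge1$, it follows that $Z(q')\le Ct$.

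By (A3), for every $y\in\mathbb R^D$,
$$
(G-2w_h)(R(q'-y))-Lh^\alpha\ \le\ sK(R(q-y))\ \le\ G(R(q'-y))+Lh^\alpha .
$$
Average the right inequality over $y=X_1,\dots,X_n$, and integrate the left one against $p(y)\,dy$. Subtract, multiply by $R^D$, and bound the $w_h$ term by (2). This gives
$$
s\big(f(q)-p_R(q)\big)\le\frac{R^D}{n\lambda}Z(q')+2L(R^D+M)h^\alpha\le C\Big(\frac{\eta^2}{\lambda}+R^{-(m+1)}\Big).
$$
Here $q$ is arbitrary and $\eta^2/\lambda=\max\{\eta,\eta^2\}$. The probability that (7) fails for either sign is at most $2e^{-5t}\le e^{-4t}$. $\blacksquare$

**Limitations.** Like the theorem in [1], Theorem 1 concerns the density estimator with disjoint blocks. It does not cover the overlapping blocks used in the experiments there. We have not tried to optimize the constants.

## 4 Conclusion and Future Work

The robustness bound for the MoM Fourier estimator follows from Taylor's formula, a union bound and one integrated exponential moment. The argument needs no tail condition on the density, and it allows the outliers to be chosen after the sample and the partition are known. It would be interesting to extend it to the full attention output, where the block used in the numerator depends on the query.

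---

# Supplementary Material

These appendices explain the hypotheses. The proof of Theorem 1 does not use them.

## A Kernels that Satisfy (A3)

**Hölder $\phi$.** Suppose $\phi$ is Hölder on $[-1,1]$, with any positive exponent. Since $\sin(z)/z$ is Lipschitz, $K$ is a product of bounded Hölder functions. It is therefore Hölder, and $w_h=0$ works.

**Bounded variation.** Suppose $g$ has total variation $V<\infty$, and let $\omega(z)$ be its variation on $[z-h,z+h]$. Then $\omega\le V$ and $\int\omega=2hV$. Expanding the product shows that the inequality in (A3) holds with
$$
w_h(x)=|A|^{-D}\Big(\prod_j\big(|g(x_j)|+\omega(x_j)\big)-\prod_j|g(x_j)|\Big).
$$
This function is bounded uniformly in $h$, and its integral is $|A|^{-D}\big((\|g\|_1+2hV)^D-\|g\|_1^D\big)=O(h)$.

## B Why the Printed Statement Needs Repair

Theorem 1 of [1] asserts (3) for all sufficiently large $R$ and sufficiently small $\delta$. We read these thresholds as independent of $N$, as the consistency claim drawn from it in [1] requires.

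**Proposition 1.** *Theorem 1 becomes false if the factor $R^D/A^D$, or any one of (A1)–(A3), is removed while everything else is kept. It fails for every fixed $\delta$ and arbitrarily large $R$, even if $C$ may depend on $p$ and $\phi$.*

*Proof.* Take $D=m=B=1$ and $\mathcal O=\emptyset$, and fix $\delta$. The claimed success probability is then a positive constant. In each case we show that the probability of (3) tends to $0$. Unless stated otherwise, $\phi(z)=z^4$, $p$ is the standard normal density, and $N=R^5$ with $R\to\infty$ through the integers. With these choices all hypotheses hold for large $R$, and the right side of (3) tends to $0$.

*Without the normalization.* The unnormalized estimator is nonnegative, and its mean at $0$ is at most $AM/R$. Its value at $0$ therefore tends to $0$ in probability, whereas $p(0)>0$.

*Without (A1).* Let $p=\mathbf 1_{[0,1]}$. Since $\hat p_R$ is continuous, $\|\hat p_R-p\|_\infty\ge1/2$ for every sample.

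*Without (A2).* Let $R=N^2\to\infty$. For every sample, $\hat p_R(k_1)\ge RK(0)/N=N/A$. The right side of (3) is only $O(\sqrt{N\log N})$.

*Without (A3).* Let $U$ be a symmetric, open, dense subset of $(-1,1)$ of measure at most $1/2$. The even function $\sin(z)/z$ is strictly decreasing on $[0,1]$ and is smaller than $\sin 1$ for $|z|>1$. If $\phi$ is the indicator of the image of $U$ under this function, then $g=\mathbf 1_U$. Thus (1) holds and $0<A\le1/2$.

Let $T=(-\frac1{2R},\frac1{2R})$. For each key $k_i\in T$, the set of $q\in T$ with $R(q-k_i)\in U$ is open and dense in $T$. These finitely many sets have a common point $q$, at which
$$
\hat p_R(q)\ge\frac{2R}{N}\,\#\{i:k_i\in T\}.
$$
The right side has mean tending to $2p(0)$ and variance $O(R/N)$. Since $p(q)\le p(0)$, we get $\|\hat p_R-p\|_\infty\ge p(0)/2$ with probability tending to $1$. $\blacksquare$
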